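\documentclass[10pt, a4paper, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LA}{\mathfrak{g}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sgn}{sgn}

\title[Saturation and Unwinding of Local Saddle Points]{Saturation and Unwinding of Local Saddle Points in Discrete-Time Min-Max Control on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

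\begin{document}

\begin{abstract}
This article asks what the open-loop local saddle points of a discrete-time min-max control problem on a compact matrix Lie group look like when the horizon is long. The system is left-invariant and fully actuated, the disturbance adds to the control, and both inputs are weighted quadratically.
If the group is semisimple and the attitude cost has no critical point with zero Hessian, we show that every local saddle point saturates an input at no fewer than a third of all instants, up to an explicit additive constant. Without input constraints there is therefore no local saddle point beyond an explicit horizon.
We then treat the single axis rotation problem in which Joshi, Chatterjee and Banavar observed an unwinding saddle point. If the control is cheaper than the disturbance and has the larger bound, and the time step is small, then every local saddle point passes through the attitude opposite to the target in every time window of a fixed length.
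On a non-empty open set of such parameters we construct, starting at rest at the target and with horizon $24m$, a local saddle point for each of the $2^m$ sequences of $m$ left and right full turns.
\end{abstract}

\maketitle

\section{Introduction}

Min-max optimal control treats a disturbance as an opponent who raises the cost that the controller lowers \cite{basar}. For discrete-time systems on matrix Lie groups, Joshi, Chatterjee and Banavar \cite{jcb} extended the Pontryagin maximum principle (PMP) of \cite{phogat} to this setting. Their conditions describe local saddle points in open-loop inputs, whose existence is assumed. In an example on the single axis rotation of a spacecraft they compute two local saddle points from one initial state. One of them moves away from the target before approaching it, which they liken to the unwinding phenomenon \cite{bhat}.

We ask whether such detours are the exception or the rule. More generally, can a local saddle point bring the body to its target and keep it there over a long horizon?

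Long optimal trajectories often spend most of their time near a steady state. This is the turnpike property \cite{trelat}, and it has been established for a class of zero-sum linear quadratic games in \cite{sun}. On the other hand, an open-loop saddle point of a linear quadratic game requires the cost to be concave in the disturbance \cite[Chapter 3]{basar}, and for an integrator this fails once the horizon is long. Applied to a linearisation, that classical fact rules out an unsaturated trajectory resting at the target. It does not settle our question. A cost on a compact group is bounded and its curvature takes both signs, so the second-order terms along a moving trajectory can cancel. Moreover, active input bounds remove directions from the second-order test.

Second-order conditions for local equilibria of non-convex games are developed in \cite{ratliff}, and they are used in \cite{gupta} to compare open-loop and feedback equilibria of zero-sum dynamic games. Those conditions examine a given candidate. Our results restrict all local saddle points at once, uniformly in the horizon and the initial state, and we know of no earlier results of this kind for the problems of \cite{jcb}. For left-invariant, fully actuated systems with matched disturbances and quadratic input weights, we prove the following.
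\begin{itemize}[label=$\circ$, leftmargin=*]
\item On a compact semisimple group, if the attitude cost has no critical point with zero Hessian, an input is saturated at no fewer than a third of the instants, up to an additive constant. Without input constraints, local saddle points can exist only up to a horizon that is linear in the squared input weights. This order is attained.
\item In the single axis problem of \cite{jcb}, with unconstrained inputs of unequal weights, there is no local saddle point on long horizons. With bounded inputs, suppose that the control has the smaller weight and the larger bound, and that the time step is small. Then every local saddle point crosses the attitude opposite to the target in every window of a fixed length, even if it starts at rest at the target. This can fail for each ratio of weights that makes the disturbance the cheaper input.
\item Such saddle points do exist. For a non-empty open set of parameters, every sequence of $m$ left and right full turns is performed by a local saddle point of horizon $24m$ that starts at rest at the target.
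\end{itemize}

Several ideas are borrowed. The two players bound one Hessian from opposite sides, which resembles the situation of a discrete Schr\"odinger operator with no spectrum outside $[-2,2]$. Damanik and Killip \cite{dk} showed that the potential of such an operator on the half-line is weak-$\ell^1$, and that its tail sums are the right quantities to estimate. Theorem \ref{th:count} is modelled on their result, although the proof is different. A Lie bracket then arises from the skew part of a second variation, as it does in Goh's condition \cite{goh}. The construction of many solutions uses the anti-integrable limit of Aubry and Abramovici \cite{aubry}, with a saturated manoeuvre as the building block.

Section \ref{sec:prelim} sets up the problem and states the results. Sections \ref{sec:count}--\ref{sec:many} contain the proofs, and Section \ref{sec:example} contains examples.

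\section{Preliminaries and Statement of Main Results}
\label{sec:prelim}

\subsection{Mathematical Preliminaries}

Let $G$ be a compact matrix Lie group of dimension $n$. We fix an $\Ad$-invariant inner product on its Lie algebra $\LA$. Sequences of vectors carry the Euclidean norm $|\cdot|$, and bilinear forms on $\LA$ carry the Hilbert--Schmidt norm $\|\cdot\|$. For a smooth function $c:G\to\R$ and $g\in G$, define the bilinear form
\[
H_g(X,Y):=\frac{\partial^2}{\partial r\,\partial r'}\Big|_{r=r'=0}c\big(e^{rX}e^{r'Y}g\big),\qquad X,Y\in\LA .
\]
In general this form is not symmetric.

\begin{proposition}\label{prop:kappa}
If $\LA$ is semisimple and $c$ has no critical point at which its Hessian is the zero form, then $\kappa_0:=\min_{g\in G}\|H_g\|>0$.
\end{proposition}

\begin{proof}
Extend $c$ smoothly to the ambient space of matrices. Then $H_g(X,Y)=D^2c(g)(Xg,Yg)+Dc(g)(XYg)$, and so
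\[
H_g(X,Y)-H_g(Y,X)=Dc(g)([X,Y]g).
\]
Suppose that $H_g=0$. Since $[\LA,\LA]=\LA$, the point $g$ is critical for $c$ on $G$. At a critical point $H_g$ is the Hessian, which contradicts the hypothesis. Compactness finishes the proof.
\end{proof}

\subsection{Problem Definition}

Let $V\subset\R^n$ be open, and let $f:V\to G$ and $F:V\to\R^n$ be smooth. Given a horizon $N$ and an initial state $(g_0,v_0)\in G\times V$, consider
\begin{equation}\label{eq:system}
g_{k+1}=g_kf(v_k),\qquad v_{k+1}=F(v_k)+u_k+d_k,\qquad 0\le k\le N-1 .
\end{equation}
The control $u_k$ and the disturbance $d_k$ take values in closed convex sets $\U,\D\subset\R^n$. We write $w_k:=u_k+d_k$ for the net input. A pair of such sequences is \emph{admissible} if $v_k\in V$ for all $k\le N-1$. The control minimises, and the disturbance maximises,
\begin{equation}\label{eq:cost}
J(u,d):=\frac{\lambda^2}{2}|u|^2-\frac{\mu^2}{2}|d|^2+C(u+d),\qquad
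C(w):=\sum_{k=0}^{N}\big(c(g_k)+\ell(v_k)\big),
\end{equation}
where $\lambda,\mu>0$, and $c:G\to\R$ and $\ell:\R^n\to\R$ are smooth.

\begin{assumption}\label{as:reg}
Put $A(v)\eta:=f(v)^{-1}Df(v)\eta\in\LA$. There are $\alpha>0$ and $\beta\ge0$ such that $|A(v)\eta|\ge\alpha|\eta|$ and $|DF(v)\eta|\le\beta|\eta|$ for all $v\in V$ and $\eta\in\R^n$.
\end{assumption}

This assumption is in force throughout.

\begin{definition}
An admissible pair $(u,d)$ is a \emph{local saddle point} if
\[
J(u,d')\le J(u,d)\le J(u',d)
\]
for all $u'\in\U^N$ near $u$ and all $d'\in\D^N$ near $d$. An instant $k\in\{0,\dots,N-1\}$ is \emph{free} if $u_k$ and $d_k$ are interior points of $\U$ and $\D$, and \emph{saturated} otherwise.
\end{definition}

Every global saddle point is a local one.

\begin{definition}
The \emph{control dominates} if $\lambda<\mu$ and $\U,\D$ are closed balls about the origin with radii $0<d_c<u_c<\infty$, where $u_c$ is the radius of $\U$. In this case we put
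\[
q:=\max\Big\{\frac{\lambda^2}{\mu^2},\frac{d_c}{u_c}\Big\}<1,\qquad
\xi_*:=\min\{\lambda^2u_c,\mu^2d_c\},\qquad
w_*:=\frac{(1-q)\xi_*}{\lambda^2}.
\]
\end{definition}

Let $\xi_k:=-\nabla_{w_k}C(w)$. This is the velocity covector of the PMP in \cite{jcb}, and part (i) below is the Hamiltonian condition of that PMP.

\begin{proposition}\label{prop:first}
Let $(u,d)$ be admissible.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item If $(u,d)$ is a local saddle point, then $u_k$ is the projection of $\xi_k/\lambda^2$ onto $\U$, and $d_k$ is the projection of $-\xi_k/\mu^2$ onto $\D$.
\item If in addition the control dominates, then $w_k$ is a non-negative multiple of $\xi_k$ and $|w_k|\le u_c$. The instant $k$ is saturated exactly when $|\xi_k|\ge\xi_*$, and then $|w_k|\ge w_*$.
\item Let $n=1$, $\U=[-u_c,u_c]$ and $\D=[-d_c,d_c]$. Suppose that $u$ is a local minimiser of $J(\cdot,d)$ on $\U^N$, and that $\lambda^2|u_k|>\mu^2d_c$ and $d_k=-d_c\sgn u_k$ for all $k$. Then $(u,d)$ is a local saddle point.
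\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:first}.

\subsection{Main Result}

\begin{theorem}\label{th:count}
Let $(u,d)$ be a local saddle point of \eqref{eq:system}--\eqref{eq:cost}, with any horizon and initial state, and let $\kappa>0$. The number of $k\in\{2,\dots,N-1\}$ such that the instants $k-2,k-1,k$ are free and $\|H_{g_k}\|\ge\kappa$ is at most
\[
K(\kappa):=3+\frac{2\sqrt n\,(1+\beta)^2(\lambda^2+\mu^2)}{\alpha^2\kappa}.
\]
\end{theorem}

\begin{proof}
See Section \ref{sec:count}.
\end{proof}

\begin{corollary}\label{cor:semisimple}
Let $\LA$ be semisimple, and let $c$ have no critical point with zero Hessian. Then every local saddle point has at least $(N-2-K(\kappa_0))/3$ saturated instants. In particular:
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item if $\U=\D=\R^n$ and $N>K(\kappa_0)+2$, then no initial state admits a local saddle point;
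\item if the control dominates, then $|u_k+d_k|\ge w_*$ at no fewer than $(N-2-K(\kappa_0))/3$ instants.
\end{enumerate}
\end{corollary}

\begin{proof}
There are $N-2$ triples of consecutive instants. By Proposition \ref{prop:kappa} and Theorem \ref{th:count}, all but at most $K(\kappa_0)$ of them contain a saturated instant. Each instant lies in at most three triples. For (ii), use Proposition \ref{prop:first}(ii).
\end{proof}

\subsection{Specialisation to Single Axis Rotation}

The group $\mathrm{SO}(2)$ is not semisimple, so it needs a separate argument. Write $g_k$ as the rotation through $\theta_k\in\R$. The example of \cite[Section 4]{jcb} becomes
\begin{equation}\label{eq:axis}
\begin{gathered}
\theta_{k+1}=\theta_k+\arcsin v_k,\qquad v_{k+1}=v_k+u_k+d_k,\qquad V=(-1,1),\\
c=\psi^2(1-\cos\theta),\qquad \ell=\tfrac12\Lambda^2v^2,\qquad \psi,\Lambda>0 .
\end{gathered}
\end{equation}
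The target is $\theta\in2\pi\mathbb Z$, and the odd multiples of $\pi$ represent the opposite attitude. Here $n=\alpha=\beta=1$ and $\|H_g\|=\psi^2|\cos\theta|$.

\begin{remark}\label{rem:scale}
We have absorbed the time step $s$ of \cite{jcb}. Our $v,u,d,\lambda,\mu,\Lambda$ are the quantities $sv$, $s^2u$, $s^2d$, $\lambda/s^2$, $\mu/s^2$, $\Lambda/s$ of that paper. The condition $u_c\le1/10$ below therefore holds for any given torque bound once $s$ is small; for the step $s=0.1$ used there, it allows torque bounds up to $10$. We include the terminal attitude cost, as the transversality relation in \cite{jcb} does.
\end{remark}

\begin{theorem}\label{th:unwind}
Consider the problem \eqref{eq:axis}. In each of the following cases there is an integer $L$, depending only on the weights and the input bounds, with the stated property.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item If $\U=\D=\R$ and $\lambda\ne\mu$, then for $N\ge L$ no initial state admits a local saddle point.
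\item If the control dominates and $u_c\le1/10$, then for every horizon, every initial state, every local saddle point and every $0\le k_0\le N-L$, an odd multiple of $\pi$ lies strictly between the least and the greatest of $\theta_{k_0},\dots,\theta_{k_0+L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec:unwind}.
\end{proof}

The next theorem shows that part (ii) is not a statement about an empty set.

\begin{theorem}\label{th:many}
There is an absolute constant $\varepsilon\in(0,10^{-3})$ with the following property. In \eqref{eq:axis} let $\U=[-u_c,u_c]$ and $\D=[-d_c,d_c]$, where
\begin{equation}\label{eq:params}
\begin{gathered}
|u_c-d_c-0.096|<\varepsilon,\qquad \lambda^2+\Lambda^2<\varepsilon\psi^2,\\
0<d_c<\min\Big\{10^{-3},\ \frac{0.07\,\lambda^2\Lambda^2}{\mu^2(\lambda^2+\Lambda^2)}\Big\}.
\end{gathered}
\end{equation}
Let $\theta_0=v_0=0$ and $N=24m$ with $m\ge1$. For every $\sigma\in\{-1,1\}^m$ there is a local saddle point such that
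\[
|\theta_{24i}-2\pi(\sigma_1+\dots+\sigma_i)|<10^{-4},\qquad 1\le i\le m .
\]
In particular, there are at least $2^{N/24}$ local saddle points.
\end{theorem}

The inequalities \eqref{eq:params} and $\lambda<\mu$ define a non-empty open set of parameters, on which Theorem \ref{th:unwind}(ii) applies. The hypothesis $\lambda<\mu$ of that theorem cannot be weakened to $\lambda<b\mu$ with any $b>1$:

\begin{proposition}\label{prop:rest}
Let $0<d_c<u_c\le1/10$, $0<r<1$ and $\delta>0$. There are weights with $\mu=r\lambda$ such that, for $\theta_0=v_0=0$ and every $N\ge2$, the problem \eqref{eq:axis} with these input bounds has a local saddle point with $|\theta_k|<\delta$ for all $k$.
\end{proposition}

Theorem \ref{th:many} and Proposition \ref{prop:rest} are proved in Section \ref{sec:many}.

\begin{remark}
Theorem \ref{th:unwind}(ii) asserts repeated passages through the opposite attitude. It does not assert that the body returns to the target between them. We do not know whether the bound $u_c\le1/10$ can be removed. All our results concern open-loop inputs, as in \cite{jcb}.
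\end{remark}

\section{Proof of Theorem \ref{th:count}}
\label{sec:count}

The proof has three steps.
\begin{enumerate}[label={\it Step \arabic*.}, leftmargin=*]
\item {\bf Two-sided bound:} the two players together bound the off-diagonal blocks of $D^2C$.
\item {\bf Translation:} the block that couples early and late velocity variations consists of tail sums of the forms $H_{g_k}$.
\item {\bf Counting:} differences of tail sums recover the individual forms.
\end{enumerate}

\subsection{Step 1: Two-sided bound}

Let $T$ be the space of input sequences that vanish at all saturated instants, and let $Q$ be the restriction of $D^2C(w)$ to $T$. Either player may move along any line with direction in $T$. The second-order necessary conditions therefore give
\[
-\lambda^2|a|^2\le Q(a,a)\le\mu^2|a|^2,\qquad a\in T .
\]
Hence the symmetric form $Q-\frac12(\mu^2-\lambda^2)\langle\cdot,\cdot\rangle$ has operator norm at most $\frac12(\lambda^2+\mu^2)$. It follows that
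\begin{equation}\label{eq:offdiag}
|Q(a,a')|\le\tfrac12(\lambda^2+\mu^2)\,|a|\,|a'|\qquad\text{for orthogonal }a,a'\in T .
\end{equation}

\subsection{Step 2: Translation}

Call $j\in\{1,\dots,N-1\}$ \emph{usable} if the instants $j-1$ and $j$ are free. Put
\[
S_j:=\sum_{k=j+1}^{N}H_{g_k},\qquad M:=\frac{(1+\beta)^2(\lambda^2+\mu^2)}{2\alpha^2}.
\]

\begin{proposition}\label{prop:tail}
If $\I,\I'$ are non-empty sets of usable indices with $\max\I+2\le\min\I'$, then
\[
|\I|\sum_{j\in\I'}\|S_j\|^2\le nM^2 .
\]
\end{proposition}

\begin{proof}
Fix a unit vector $X\in\LA$. For $j\in\I'$ define $Y_j\in\LA$ by $\langle Y_j,\cdot\rangle=S_j(X,\cdot)$, and put $y^2:=\sum_{j\in\I'}|Y_j|^2$ with $y\ge0$. Define sequences $\eta$ and $\eta'$, supported on $\I$ and $\I'$, by
\[
\Ad_{g_{i+1}}A(v_i)\eta_i=X\quad(i\in\I),\qquad
\Ad_{g_{j+1}}A(v_j)\eta'_j=Y_j\quad(j\in\I').
\]
Since $\Ad$ acts by isometries, $|\eta|\le|\I|^{1/2}/\alpha$ and $|\eta'|\le y/\alpha$.

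For small $r,r'$, the velocities $v_k(r,r'):=v_k+r\eta_k+r'\eta'_k$ are produced by the net inputs
\[
w_k(r,r'):=v_{k+1}(r,r')-F(v_k(r,r')).
\]
By the separation of $\I$ and $\I'$, each $w_k$ depends on at most one of $r,r'$, and it depends on neither if $k$ is saturated. Thus $\partial_r\partial_{r'}w=0$, and the derivatives $a:=\partial_rw$ and $a':=\partial_{r'}w$ at the origin are orthogonal elements of $T$. They satisfy $|a|\le(1+\beta)|\eta|$ and $|a'|\le(1+\beta)|\eta'|$. By \eqref{eq:offdiag}, at the origin,
\begin{equation}\label{eq:upper}
|\partial_r\partial_{r'}C(w(r,r'))|=|Q(a,a')|\le M|\I|^{1/2}y .
\end{equation}

We now compute the left-hand side. The terms $\ell(v_k(r,r'))$ contribute nothing. Put $\Gamma_j:=g_jf(v_j(r,r'))g_{j+1}^{-1}$, where $g_j$ denotes the unperturbed attitude. By telescoping, the perturbed attitude is
\[
g_k(r,r')=\Gamma_0\Gamma_1\cdots\Gamma_{k-1}\,g_k .
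\]
For $i\in\I$, the factor $\Gamma_i$ is a curve in $r$ through the identity with tangent $X$. For $j\in\I'$, the factor $\Gamma_j$ is a curve in $r'$ through the identity with tangent $Y_j$. All other factors equal the identity. Every factor depending on $r$ stands to the left of every factor depending on $r'$. Therefore, at the origin,
\[
\partial_r\partial_{r'}C=\sum_{k=0}^NH_{g_k}\Big(|\I|X,\sum_{j\in\I',\,j<k}Y_j\Big)
=|\I|\sum_{j\in\I'}S_j(X,Y_j)=|\I|\,y^2 .
\]
With \eqref{eq:upper} this gives $|\I|\,y^2\le M^2$. Now sum over $X$ in an orthonormal basis of $\LA$.
\end{proof}

\subsection{Step 3: Counting}

Let $k_1<\dots<k_m$ be the indices counted in the theorem. We may assume that $m\ge4$. Put $p:=\lfloor(m-2)/2\rfloor$ and
\[
\I:=\{k_1,\dots,k_p\},\qquad \I':=\bigcup_{i=p+3}^{m}\{k_i-1,k_i\}.
\]
These sets satisfy the hypotheses of Proposition \ref{prop:tail}. Since $H_{g_k}=S_{k-1}-S_k$, we have $\kappa^2\le2\|S_{k_i-1}\|^2+2\|S_{k_i}\|^2$. Sum this over the $m-p-2\ge p$ values $i\ge p+3$. Each $S_j$ occurs at most twice, so
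\[
p\kappa^2\le4\sum_{j\in\I'}\|S_j\|^2\le\frac{4nM^2}{p}.
\]
Hence $m\le2p+3\le3+4\sqrt n\,M/\kappa=K(\kappa)$. \qed

\section{Proof of Theorem \ref{th:unwind}}
\label{sec:unwind}

Fix a local saddle point. Put $\omega_k:=\arcsin v_k\in(-\pi/2,\pi/2)$ and $\zeta_k:=-\psi^2\sum_{i=k+1}^N\sin\theta_i$. Raising $w_{k-1}$ and lowering $w_k$ by the same amount changes $v_k$ and no other velocity. Differentiating $C$ in this direction gives the first of the adjoint equations of \cite{jcb}, and the second follows from the definition of $\zeta_k$:
\begin{equation}\label{eq:adjoint}
\xi_{k-1}-\xi_k=\frac{\zeta_k}{\cos\omega_k}-\Lambda^2v_k,\qquad
\zeta_k-\zeta_{k-1}=\psi^2\sin\theta_k,\qquad 1\le k\le N-1 .
\end{equation}
We proceed as follows.
\begin{enumerate}[label={\it Step \arabic*.}, leftmargin=*]
\item {\bf Unconstrained inputs:} the body cannot linger where $H_g$ vanishes, which proves (i).
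\item {\bf A priori bounds:} in case (ii), the speed and the covectors are bounded on a window without a crossing.
\item {\bf Monotonicity:} on such a window Theorem \ref{th:count} counts all but boundedly many instants, so the window is short.
\end{enumerate}

\subsection{Step 1: Unconstrained inputs}

All instants are free. By Proposition \ref{prop:first}(i), $|w_k|=\gamma|\xi_k|$ with $\gamma:=|\lambda^{-2}-\mu^{-2}|>0$. Choose $\delta\in(0,\pi/4)$ such that
\begin{equation}\label{eq:delta}
16\delta/\gamma+4\Lambda^2\delta<\psi^2\cos\delta .
\end{equation}
By Theorem \ref{th:count}, all but at most $K(\psi^2\sin\delta)$ of the angles $\theta_2,\dots,\theta_{N-1}$ lie within $\delta$ of $\pi/2+\pi\mathbb Z$. If $N\ge5K(\psi^2\sin\delta)+7$, then five consecutive ones $\theta_{k-2},\dots,\theta_{k+2}$ do so. As $|\omega_j|<\pi/2$, they are all near the same point of $\pi/2+\pi\mathbb Z$.

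It follows that $|v_j|\le2\delta$ for $k-2\le j\le k+1$, and so $|\xi_j|\le4\delta/\gamma$ for $k-2\le j\le k$. The first equation in \eqref{eq:adjoint} now bounds $|\zeta_{k-1}|$ and $|\zeta_k|$ by $8\delta/\gamma+2\Lambda^2\delta$. The second gives $|\zeta_k-\zeta_{k-1}|\ge\psi^2\cos\delta$. This contradicts \eqref{eq:delta} and proves (i).

\subsection{Step 2: A priori bounds}

From now on the control dominates and $u_c\le1/10$. Put $R:=\lceil2/w_*\rceil+1$. We claim that
\begin{equation}\label{eq:run}
\text{neither $\xi_k\ge\xi_*$ nor $\xi_k\le-\xi_*$ holds at $R$ consecutive instants.}
\end{equation}
Otherwise, by Proposition \ref{prop:first}(ii), the velocity would change by at least $2$ between the first and the last of these instants, which is impossible in $(-1,1)$.

\begin{lemma}\label{lem:zeta}
For $0\le k\le N-1$ we have $|\zeta_k|\le Z:=\Lambda^2+\xi_*+2R\psi^2$.
\end{lemma}

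\begin{proof}
For $k\ge N-2R$ this follows from the definition of $\zeta_k$. Let $k<N-2R$, and suppose that $\zeta_k>Z$; the case $\zeta_k<-Z$ is symmetric. Then $\zeta_j>\Lambda^2+\xi_*$ for $k<j\le k+2R$, and \eqref{eq:adjoint} gives $\xi_{j-1}-\xi_j>\xi_*$ for these $j$. If $\xi_{k+R}\ge0$, then $\xi_k,\dots,\xi_{k+R-1}$ all exceed $\xi_*$. If $\xi_{k+R}<0$, then $\xi_{k+R+1},\dots,\xi_{k+2R}$ are all below $-\xi_*$. Both cases contradict \eqref{eq:run}.
\end{proof}

Suppose that no odd multiple of $\pi$ lies strictly between the least and the greatest of $\theta_{k_0},\dots,\theta_{k_0+L}$. We must bound $L$ in terms of the parameters. After subtracting a multiple of $2\pi$, these angles lie in $[-\pi,\pi]$. Let
\[
\I:=\{k_0+7,\dots,k_0+L-9\}.
\]
We may assume that $|\I|=L-15\ge R$. Define $\chi(v):=\sqrt{1-v^2}\,\arcsin v$.

\begin{lemma}\label{lem:speed}
For $k\in\I$ we have $|v_k|\le0.8$ and
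\[
\xi_k\big(\chi(v_{k+1})-\chi(v_k)\big)\ge\tfrac1{50}|\xi_k|\,|w_k| .
\]
\end{lemma}

\begin{proof}
Consecutive velocities differ by at most $1/10$. Suppose that $v_k+v_{k+1}\ge3/2$. Then both terms are at least $0.7$. For $0\le j\le7$, the velocities $v_{k-j}$ and $v_{k+1+j}$ are therefore non-negative, with sum at least $3/2-j/5$. Since $\arcsin v\ge v$ for $v\ge0$,
\[
\theta_{k+9}-\theta_{k-7}\ge\sum_{j=0}^7\Big(\frac32-\frac j5\Big)=6.4>2\pi,
\]
which is impossible. By symmetry $|v_k+v_{k+1}|<3/2$, and hence $|v_k|\le0.8$.

The derivative $\chi'(v)=1-v(1-v^2)^{-1/2}\arcsin v$ is even and concave, because the subtracted term is an even power series with non-negative coefficients. Thus
\[
(x,y)\longmapsto\frac12\int_{-1}^1\chi'(x+ty)\,dt
\]
is concave, and even in each variable. On the rectangle $|x|\le3/4$, $|y|\le1/20$ it is smallest at the corners, where it equals
\[
10\big(\chi(0.8)-\chi(0.7)\big)>10\,(0.5563-0.5538)>\tfrac1{50}.
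\]
Take $x=(v_k+v_{k+1})/2$ and $y=w_k/2$. We find that $\chi(v_{k+1})-\chi(v_k)$ is $w_k$ times a number greater than $1/50$. Finally, $\xi_kw_k=|\xi_k||w_k|$ by Proposition \ref{prop:first}(ii).
\end{proof}

For $k\in\I$ we now have $\cos\omega_k\ge0.6$, so \eqref{eq:adjoint} gives $|\xi_{k-1}-\xi_k|\le2Z+\Lambda^2$. Together with \eqref{eq:run} and $|\I|\ge R$, this yields
\begin{equation}\label{eq:xibound}
|\xi_k|\le\xi_*+R(2Z+\Lambda^2),\qquad \min\I-1\le k\le\max\I .
\end{equation}

\subsection{Step 3: Monotonicity}

Consider the virial-type quantity
\[
W_k:=\zeta_{k-1}\theta_k+\xi_{k-1}\chi(v_k).
\]
The function $\chi$ was chosen so that $\chi(v_k)=\omega_k\cos\omega_k$. For this reason the terms $\zeta_k\omega_k$ cancel when \eqref{eq:adjoint} is substituted, and we obtain
\[
W_{k+1}-W_k=\psi^2\theta_k\sin\theta_k+\Lambda^2v_k\chi(v_k)+\xi_k\big(\chi(v_{k+1})-\chi(v_k)\big).
\]
On $[-\pi,\pi]$ we have $\theta\sin\theta\ge\sin^2\theta$. Also $v\chi(v)\ge0$ and $|\chi|\le1$. Summing over $\I$, and using Lemmas \ref{lem:zeta} and \ref{lem:speed} and \eqref{eq:xibound}, gives
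\[
\sum_{k\in\I}\Big(\psi^2\sin^2\theta_k+\frac{|\xi_k||w_k|}{50}\Big)\le2B,\qquad
B:=\pi Z+\xi_*+R(2Z+\Lambda^2).
\]
Consequently $\I$ contains at most $100B/(\xi_*w_*)$ saturated instants, and at most $8B/(3\psi^2)$ instants with $|\cos\theta_k|<1/2$.

Remove from $\I$ its first two elements, every saturated instant together with its two successors, and every instant with $|\cos\theta_k|<1/2$. All remaining indices are counted by Theorem \ref{th:count} with $\kappa=\psi^2/2$. Therefore
\[
L-15\le2+\frac{300B}{\xi_*w_*}+\frac{8B}{3\psi^2}+K(\psi^2/2).
\]
The right-hand side depends only on the weights and the input bounds. Any $L\ge R+15$ that violates this inequality has the property in (ii). \qed

\section{Proofs of Theorem \ref{th:many} and Proposition \ref{prop:rest}}
\label{sec:many}

The construction for Theorem \ref{th:many} has three steps.
\begin{enumerate}[label={\it Step \arabic*.}, leftmargin=*]
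\item {\bf One turn:} find a saturated full turn that locally minimises the attitude cost.
\item {\bf Minimisation:} concatenate such turns, freeze the disturbance, and find a nearby local minimiser in the control.
\item {\bf Maximisation:} check that the frozen disturbance is a local maximiser.
\end{enumerate}

\subsection{Step 1: One turn}

A \emph{string} is a vector $z\in\R^{22}$ whose consecutive entries differ by less than $\pi/2$. Its $21$ velocities are the numbers $\sin(z_{r+1}-z_r)$. The string is \emph{$a$-feasible} if consecutive velocities differ by at most $a$. Put $E(z):=\sum_{r}(1-\cos z_r)$.

Write $h:=\arcsin$ and $a_0:=0.096$. For $t\in[0.789,0.790]$ and $0\le j\le10$, let
\[
\vartheta_j(t):=\pi-\tfrac12h(t)-\sum_{i=1}^jh(t-ia_0),\qquad \phi_j(t):=-\vartheta_j'(t)>0,
\]
and consider the string
\[
z(t):=(\vartheta_{10},\dots,\vartheta_0,\,2\pi-\vartheta_0,\dots,2\pi-\vartheta_{10}).
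\]
Its velocity rises from $t-10a_0$ to $t$ in steps of $a_0$, and then falls back in the same way.

The proof uses the following numerical facts, which are verified in Appendix \ref{app:table}. The function $\Sigma(t):=\sum_{j=0}^{10}\phi_j\sin\vartheta_j$ satisfies
\begin{equation}\label{eq:sign}
\Sigma(0.789)>0>\Sigma(0.790),
\end{equation}
and on the whole interval
\begin{equation}\label{eq:facts}
\begin{gathered}
\sin\vartheta_j>0\ \ (j\le5),\qquad \sin\vartheta_j<0\ \ (j\ge6),\qquad 0.080<-\sin\vartheta_{10}<0.093,\\
\cos\vartheta_j>0\ \ (j=2,3),\qquad \cos\vartheta_j>0.94\ \ (j\ge4).
\end{gathered}
\end{equation}
Fix a zero $\bar t\in(0.789,0.790)$ of $\Sigma$, and put $\bar z:=z(\bar t)$.

\begin{proposition}\label{prop:turn}
The string $\bar z$ is a strict local minimiser of $E$ among $a_0$-feasible strings.
\end{proposition}

\begin{proof}
We use the following coordinates near $\bar z$: the offset $\tau:=(z_{11}+z_{12})/2-\pi$, the central velocity $t$, and the successive drops $b_1^\pm,\dots,b_{10}^\pm$ in velocity as one moves from the centre to the right ($+$) or to the left ($-$). Near $\bar z$, feasibility means $b_l^\pm\le a_0$, and all these constraints are active at $\bar z$. We have
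\[
E=\sum_{\pm}\sum_{j=0}^{10}\Big(1-\cos\Big(\pi\mp\tau-\tfrac12h(t)-\sum_{i=1}^jh(t-b_1^\pm-\dots-b_i^\pm)\Big)\Big).
\]
At $\bar z$, symmetry gives $E_\tau=E_{\tau t}=0$. Also $E_t=-2\Sigma(\bar t)=0$.

Put $T_i:=\sum_{j=i}^{10}\sin\vartheta_j$. At $\bar z$,
\[
\frac{\partial E}{\partial b_l^\pm}=\sum_{i=l}^{10}h'(\bar t-ia_0)T_i,\qquad
0=\Sigma(\bar t)=\tfrac12h'(\bar t)T_0+\sum_{i=1}^{10}h'(\bar t-ia_0)T_i .
\]
By \eqref{eq:facts}, $T_i<0$ for $i\ge6$ and $T_0>T_1>\dots>T_6$. The eleven terms of the vanishing sum are therefore first positive and then negative, with at most one zero in between. So every proper tail of that sum is negative; that is, $\partial E/\partial b_l^\pm<0$ for all $l$.

Next, $E_{\tau\tau}=2\sum_j\cos\vartheta_j>2(7\cdot0.94-2)>0$. On $[-0.79,0.79]$ we have $1\le h'\le1.64$ and $|h''|\le3.5$. Hence $j+\frac12\le\phi_j\le1.64(j+\frac12)$ and $|\phi_j'|\le3.5(j+\frac12)$. With \eqref{eq:facts},
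\[
\tfrac12E_{tt}=\sum_{j=0}^{10}\big(\phi_j^2\cos\vartheta_j-\phi_j'\sin\vartheta_j\big)
\ge0.94\cdot421.75-1.64^2\cdot2.5-3.5\cdot60.5>0 .
\]
Thus $\bar z$ is a strict local minimiser on the face where all $b_l^\pm=a_0$. Near $\bar z$, lowering any $b_l^\pm$ strictly increases $E$. These two statements prove the proposition.
\end{proof}

Choose $\rho\in(0,10^{-4})$ such that $E(z)>E(\bar z)$ for all $a_0$-feasible $z$ with $\|z-\bar z\|_\infty=\rho$. For $a$ near $a_0$, let $z^a$ be the $a$-feasible string with $\tau=0$, $t=\bar t$ and all $b_l^\pm=a$. By continuity and compactness there are $\gamma\in(0,1-\cos\rho)$ and $\varepsilon>0$ such that, whenever $|a-a_0|<\varepsilon$, we have $\|z^a-\bar z\|_\infty<\rho$ and
\begin{equation}\label{eq:gap}
E(z)\ge E(z^a)+\gamma\quad\text{for every $a$-feasible $z$ with }\|z-\bar z\|_\infty=\rho .
\end{equation}
Decrease $\varepsilon$ so that $\varepsilon<\min\{10^{-3},\gamma/12\}$. This is the constant in Theorem \ref{th:many}.

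\subsection{Step 2: Minimisation}

Assume \eqref{eq:params} and put $a:=u_c-d_c$. Let $\Omega_i:=2\pi(\sigma_1+\dots+\sigma_i)$, with $\Omega_0=0$. Define a reference trajectory by
\begin{align*}
\bar\theta_{24i}=\bar\theta_{24i+1}&:=\Omega_i, && 0\le i\le m,\\
\bar\theta_{24(i-1)+1+r}&:=\Omega_{i-1}+\sigma_i\bar z_r, && 1\le i\le m,\ 1\le r\le22 .
\end{align*}
Let $\bar v_k:=\sin(\bar\theta_{k+1}-\bar\theta_k)$ and $\bar w_k:=\bar v_{k+1}-\bar v_k$. Put $x:=-\sin\vartheta_{10}(\bar t)$ and $y:=10a_0-\bar t\in(0.170,0.171)$. During the $i$th turn, $\sigma_i\bar w_k$ runs through
\[
-x,\quad x-y,\quad \underbrace{a_0,\dots,a_0}_{10},\quad \underbrace{-a_0,\dots,-a_0}_{10},\quad y-x,\quad x .
\]
By \eqref{eq:facts}, the four outer entries have moduli in $(0.077,0.093)$.

Freeze $d_k:=-d_c\sgn\bar w_k$. Then $(\theta_2,\dots,\theta_N,u_{N-1})$ are coordinates for the control. Let $\mathcal B$ be the set of $u\in\U^N$ whose trajectory satisfies $|\theta_k-\bar\theta_k|\le\rho$ for $2\le k\le N$.

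For angles in this range and $k\le N-2$, we have $|w_k-\bar w_k|\le4\rho$. Hence $u_k=w_k-d_k$ satisfies
\begin{equation}\label{eq:usign}
\sgn u_k=\sgn\bar w_k,\qquad |u_k|=|w_k|+d_c>0.07,\qquad k\le N-2 .
\end{equation}
The constraint $|u_k|\le u_c$ thus reads $|w_k|\le a$. Since $a>0.095$, it holds automatically at the outer instants of each turn. At the other twenty instants it says that the string of that turn is $a$-feasible, after undoing the shift by $\Omega_{i-1}$ and the sign $\sigma_i$. So $\mathcal B$ is a non-empty compact product. It has one factor for each string, one for each remaining angle, and the factor $[-u_c,u_c]$ for $u_{N-1}$.

Let $u$ minimise $J(\cdot,d)$ on $\mathcal B$, and suppose that $|\theta_k-\bar\theta_k|=\rho$ for some $k$. If $\theta_k$ belongs to a string, replace that string by the corresponding copy of $z^a$. Otherwise replace $\theta_k$ by $\bar\theta_k$. The new point lies in $\mathcal B$. Its attitude cost is lower by at least $\gamma\psi^2$, by \eqref{eq:gap} or by $1-\cos\rho>\gamma$. At most $24$ controls and $24$ velocities have changed, and all have modulus less than $1$. The rest of the cost has therefore risen by at most $12(\lambda^2+\Lambda^2)<\gamma\psi^2$. This contradicts minimality.

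Hence $|\theta_k-\bar\theta_k|<\rho$ for all $k\le N$, and $u$ is a local minimiser of $J(\cdot,d)$ on $\U^N$.

\subsection{Step 3: Maximisation}

The coordinate $u_{N-1}$ enters the cost only through $\frac12\lambda^2u_{N-1}^2+\frac12\Lambda^2(v_{N-1}+u_{N-1}+d_{N-1})^2$. The unconstrained minimiser of this expression is
\begin{equation}\label{eq:last}
u_{N-1}=-\frac{\Lambda^2}{\lambda^2+\Lambda^2}\,(v_{N-1}+d_{N-1}).
\end{equation}
Here $|v_{N-1}+\sigma_mx|\le2\rho$ and $d_{N-1}=-\sigma_md_c$. So the value \eqref{eq:last} lies in $(-u_c,u_c)$, and it is the value taken by our minimiser. It has sign $\sigma_m$ and modulus greater than $0.07\Lambda^2/(\lambda^2+\Lambda^2)$.

Together with \eqref{eq:usign} and \eqref{eq:params}, this shows that $d_k=-d_c\sgn u_k$ and $\lambda^2|u_k|>\mu^2d_c$ for all $k$. By Proposition \ref{prop:first}(iii), $(u,d)$ is a local saddle point. This proves Theorem \ref{th:many}. \qed

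\subsection{Proof of Proposition \ref{prop:rest}}

We repeat the argument with the reference trajectory $\bar\theta\equiv0$ and with $d_k:=d_c$. Choose $\rho\in(0,\delta)$ such that $4\rho<\min\{u_c-d_c,(1-r^2)d_c\}$. If all $|\theta_k|\le\rho$, then $u_k=w_k-d_c\in(-u_c,-r^2d_c)$ for $k\le N-2$. Take $\lambda=1$ and $\mu=r$, and take $\Lambda$ so large that the value \eqref{eq:last} lies in the same interval whenever $|v_{N-1}|\le2\rho$. Finally choose $\psi$ with $\psi^2(1-\cos\rho)>12(\lambda^2+\Lambda^2)$.

Minimise $J(\cdot,d)$ subject to $|\theta_k|\le\rho$ and $|u_{N-1}|\le u_c$. As in Step 2, replacing an angle of modulus $\rho$ by $0$ would lower the cost. So the minimiser has all $|\theta_k|<\rho$, and it is a local minimiser on $\U^N$. Proposition \ref{prop:first}(iii) applies. \qed

\section{Examples}
\label{sec:example}

\subsection{Three axis rotation}

Let $G=\mathrm{SO}(3)$, and identify $\R^3$ with its Lie algebra by $\hat xy=x\times y$. Consider a rigid body with inertia matrix $\mathbb I$, and put $\mathbb I_d:=\frac12\tr(\mathbb I)I-\mathbb I$. In the usual discrete model (see, e.g., \cite{phogat-jgcd}), $v$ is the scaled body angular momentum, $f(v)$ is the rotation near the identity that solves $\hat v=f\,\mathbb I_d-\mathbb I_df^\top$, and $F(v)=f(v)^\top v$. Since $A(0)=\mathbb I^{-1}$, Assumption \ref{as:reg} holds when $V$ is a sufficiently small ball about the origin.

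Take the trace cost $c(g)=\frac12\psi^2(3-\tr g)$. From $\hat x\hat y=yx^\top-(x^\top y)I$ we get
\[
H_g(\hat x,\hat y)=\tfrac12\psi^2\,x^\top\big((\tr g)I-g\big)y,\qquad
\|H_g\|^2=\tfrac14\psi^4\big((\tr g)^2+3\big).
\]
Thus $\kappa_0=\sqrt3\,\psi^2/2$. By Corollary \ref{cor:semisimple}, whatever the initial state and the velocity cost $\ell$, there is no local saddle point with inactive input constraints once
\[
N>5+\frac{4(1+\beta)^2(\lambda^2+\mu^2)}{\alpha^2\psi^2}.
\]

\subsection{The linear order is attained}

Let $G=\mathrm{SU}(2)$, viewed as the unit quaternions, and identify $\R^3$ with the imaginary quaternions. Let $V$ be a small ball about $\bar v:=\frac\pi2\mathbf i$, and put
\[
f=\exp,\qquad F\equiv\bar v,\qquad c(g)=1-\operatorname{Re}g,\qquad \ell=0,\qquad v_0=\bar v .
\]
Take unconstrained inputs and $\lambda=\mu$. At $w=0$ we have $g_{k+2}=-g_k$, so the tail sums $\sum_{k>j}g_k$ are bounded uniformly in $j$ and $N$.

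Since $c$ is affine, the product formula in the proof of Proposition \ref{prop:tail} shows that each entry of $D^2C(0)$ is the real part of a bounded quaternion times such a tail sum. The operator norm of $D^2C(0)$ is therefore at most $C_0N$, where $C_0$ is an absolute constant. The pair $u=-d=-\lambda^{-2}\nabla C(0)$ is stationary for $J$. If $N<\lambda^2/C_0$, the Hessian there is positive definite in $u$ and negative definite in $d$, so the pair is a local saddle point. Hence the horizon bound in Corollary \ref{cor:semisimple}(i) cannot in general be replaced by $o(\lambda^2+\mu^2)$.

\subsection{Single axis rotation at a moderate horizon}

The constants in Theorem \ref{th:unwind} are large, and we have not optimised them. Rest at the target can cease to be a local saddle point much earlier.

In the original units of \cite{jcb}, take $N=50$, $s=0.1$, $\mu=2$, $\psi=0.3$ and unconstrained inputs, as in several simulations there. For $\theta_0=v_0=0$, the pair $u=d=0$ satisfies the PMP. The variation $\delta d_j=49-j$ produces $\delta\theta_k=s^2k(k-1)(149-k)/6$, and
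\[
\psi^2\sum_{k=0}^{50}\delta\theta_k^2\Big/\sum_{j=0}^{49}\delta d_j^2\approx4.4>4=\mu^2 .
\]
The velocity cost only adds to the second variation, so this pair is not a local saddle point. The simulations in \cite{jcb} start from other states, so there is no conflict with them.

\appendix

\section{Proof of Proposition \ref{prop:first}}
\label{app:first}

We have $\nabla_{u_k}J=\lambda^2u_k-\xi_k$ and $\nabla_{d_k}J=-\mu^2d_k-\xi_k$. The first-order conditions on the convex sets $\U$ and $\D$ are the variational inequalities that characterise the two projections. This proves (i).

For balls, $u_k$ points along $\xi_k$ and $d_k$ points against it, with
\[
|u_k|=\min\{|\xi_k|/\lambda^2,u_c\},\qquad |d_k|=\min\{|\xi_k|/\mu^2,d_c\}\le q|u_k| .
\]
Hence $w_k$ points along $\xi_k$, and $(1-q)|u_k|\le|w_k|\le u_c$. One of the bounds is active exactly when $|\xi_k|\ge\xi_*$, and then $|u_k|\ge\xi_*/\lambda^2$. This proves (ii).

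In (iii), the first-order condition for $u$ shows that $\xi_k$ has the sign of $u_k$ and that $|\xi_k|\ge\lambda^2|u_k|>\mu^2d_c$. So $\partial J/\partial d_k$ is non-zero and has the sign of $d_k$, for every $k$. Since $d$ is a vertex of the cube $\D^N$, it is a strict local maximiser of $J(u,\cdot)$ on that cube. \qed

\section{Verification of \eqref{eq:sign} and \eqref{eq:facts}}
\label{app:table}

The table lists $\vartheta_j(t)$ and $\phi_j(t)=\frac12h'(t)+\sum_{i=1}^jh'(t-ia_0)$, where $h'(v)=(1-v^2)^{-1/2}$. The errors are at most $10^{-4}$ and $10^{-3}$ respectively.

\begin{center}
\begin{tabular}{rrrrr}
\toprule
$j$ & $\vartheta_j(0.789)$ & $\phi_j(0.789)$ & $\vartheta_j(0.790)$ & $\phi_j(0.790)$\\
\midrule
0 & $2.6870$ & $0.814$ & $2.6862$ & $0.816$\\
1 & $1.9214$ & $2.201$ & $1.9192$ & $2.204$\\
2 & $1.2816$ & $3.447$ & $1.2782$ & $3.452$\\
3 & $0.7569$ & $4.603$ & $0.7522$ & $4.608$\\
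4 & $0.3399$ & $5.697$ & $0.3342$ & $5.703$\\
5 & $0.0257$ & $6.748$ & $0.0190$ & $6.754$\\
6 & $-0.1889$ & $7.772$ & $-0.1967$ & $7.778$\\
7 & $-0.3062$ & $8.778$ & $-0.3150$ & $8.785$\\
8 & $-0.3272$ & $9.779$ & $-0.3370$ & $9.785$\\
9 & $-0.2521$ & $10.781$ & $-0.2629$ & $10.788$\\
10 & $-0.0803$ & $11.796$ & $-0.0921$ & $11.803$\\
\bottomrule
\end{tabular}
\end{center}

Since $\sum_j\phi_j<73$, these values determine $\Sigma$ to within $0.02$. They give $\Sigma(0.789)\in(0.05,0.11)$ and $\Sigma(0.790)\in(-0.52,-0.45)$, which proves \eqref{eq:sign}. Each $\vartheta_j$ is decreasing in $t$, so on $[0.789,0.790]$ it lies between its two endpoint values. This gives \eqref{eq:facts}.

\end{document}
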